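\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newcommand{\lead}{\operatorname{lead}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\EP}[3]{\begin{center}\small
\begin{tabular}{lp{0.8\textwidth}}\toprule
\multicolumn{2}{l}{\textsc{#1}}\\ \midrule
\textbf{Input:} & #2\\ \textbf{Question:} & #3\\ \bottomrule
\end{tabular}\end{center}}

\title{On the Complexity of Constructive Control for\\ Scoring Rules in Single-Peaked Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \textsc{Constructive Control by Adding/Deleting Votes} (CCAV/CCDV) for scoring rules in single-peaked elections, with unweighted votes and in the unique-winner model. These problems were known to be easy for approval rules and hard for Borda. We prove a P versus NP-complete dichotomy for CCAV over all \emph{regular} rules. In such a rule, the score of a position is a left-continuous piecewise polynomial function of its relative rank, adjusted at a fixed number of first and last positions. The same classification holds for CCDV, apart from one explicit family that we leave open.

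Hardness begins at three distinct scores, and the border contains a threshold at one third. For example, give two points to the top $\beta$-fraction of the candidates and one point to the rest of the upper half. Then CCAV is NP-complete for rational $0<\beta<1/3$ and polynomial-time solvable for rational $1/3\le\beta<1/2$.

We also consider arbitrary rules whose nonzero score gaps are polynomially related and whose highest score goes to boundedly many positions. Both problems are easy if the scores change only at bounded distance from the ends of the ranking. Both are NP-complete if, for some $\varepsilon>0$ and all large numbers~$m$ of candidates, the scores change at distance at least $m^{\varepsilon}$ from both ends.
\end{abstract}

\noindent\textbf{Keywords:} election control, scoring rules, single-peaked, dichotomy, NP-hard

\section{Introduction}

In the problems CCAV and CCDV of Bartholdi, Tovey, and Trick~\cite{BTT}, a controller tries to make a given candidate win by adding or deleting a limited number of votes. For most scoring rules both problems are NP-hard~\cite{HHS,HS}. The reductions, however, use arbitrary preferences, whereas many electorates are modelled as \emph{single-peaked}: the candidates lie on an axis, and each voter likes them less as they move away from her favorite in either direction.

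Much work has gone into locating the point at which structure in the preferences destroys hardness. Yang~\cite{Yang20} does this for elections that are single-peaked on $k$ axes or on $k$ groups of candidates. For scoring rules, the summary of the single-peaked case in that paper has two entries: $r$-approval is easy, and Borda is hard. This leaves a prior question unanswered. For which scoring rules does single-peakedness make control easy at all? Only for those rules is there a border to look for among nearly single-peaked elections.

We answer this question for CCAV over a class that contains plurality, veto, $r$-approval, $r$-veto, Borda, its truncations to a fixed number or fraction of positions, and rules that grade candidates by quantiles. The answer depends only on the positions at which the score drops, and not on the sizes of the drops.

\subsection{Related Work}

For unrestricted elections and pure scoring rules, Hemaspaandra, Hemaspaandra, and Schnoor~\cite{HHS} proved a dichotomy for CCAV, and Hemaspaandra and Schnoor~\cite{HS} proved one for CCDV\@. Like them, we separate the votes that encode a hard instance from the votes that set the initial scores, and for CCDV we make the latter unattractive to delete. In our setting the score-setting votes must be single-peaked too, and this limits the scores they can produce.

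For single-peaked elections, Faliszewski et al.~\cite{FHHR} gave polynomial-time algorithms for CCAV and CCDV under approval voting. These cover every rule with two distinct scores. Yang~\cite{Yang17} proved both problems NP-hard for Borda. We know of no other results on these two problems for scoring rules in this domain, apart from algorithms inherited from larger domains. The single-peaked dichotomy of Brandt et al.~\cite{BBHH} concerns weighted manipulation. Imber et al.~\cite{Imber}, studying possible winners on a line, use the fact that the last positions of a vote can hold only candidates near the ends of the axis. Observation~\ref{obs:center} is of the same kind. Total unimodularity, which we use in one simple case, was applied to single-peaked elections by Peters~\cite{Peters}.

For nearly single-peaked elections we refer to~\cite{FHH,YG,Yang20} and the survey~\cite{ELP}.

\subsection{Our Contributions}

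A \emph{drop} of a score vector $(\alpha_1,\dots,\alpha_m)$ is an index $r$ with $\alpha_r>\alpha_{r+1}$. Let $\rho$ be the first drop. A drop~$r$ is \emph{relevant} if $r\le m-\rho$. The \emph{depth} $\delta$ is the maximum of $\min\{r,m-r\}$ over all drops. A rule is \emph{balanced} if the sizes of its drops are within a factor polynomial in $m$ of each other. Table~\ref{tab} lists our results in these terms.

\begin{itemize}
\item We prove that for every regular rule, CCAV in single-peaked elections is in P or NP-complete, according to an explicit criterion (Theorem~\ref{thm:dichotomy}). The criterion also classifies CCDV, except for one family of rules with two relevant drops.
\item We show that two relevant drops give a threshold at $\rho=m/3$. Above it, both problems are solved by iterating the matroid greedy algorithm. Below it, CCAV is NP-complete for balanced rules, under the separation conditions in the table.
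\item For balanced rules with $\rho=m^{o(1)}$, regular or not, we show that polynomially large depth makes both problems NP-complete (Theorem~\ref{thm:narrow}). This contains the result for Borda, and also covers Dowdall's rule $(1,\frac12,\dots,\frac1m)$. The condition on the depth is tight in the following sense: depth $m^{o(1)}$ excludes NP-hardness unless the Exponential Time Hypothesis (ETH) fails.
\end{itemize}

All hardness results carry over to every domain that contains the single-peaked elections. In particular, they hold in the $k$-axes and $k$-candidate partition domains of~\cite{Yang20} for every $k\ge1$.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|}\hline
Score vectors & CCAV & CCDV & Theorem\\ \hline
$\delta=O(1)$ & P & P & \ref{thm:dp}\\
at most one relevant drop & P & P & \ref{thm:easy}\\
two relevant drops, $m<3\rho$ & P & P & \ref{thm:easy}\\ \hline
$\rho=m^{o(1)}$ and $\delta\ge m^{\varepsilon}$ & NP-c & NP-c & \ref{thm:narrow}\\
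drops $s_1,s_2,s_3$ with $s_1,\ s_2-s_1,\ s_3-s_2,\ m-\rho-s_3\ge m^{\varepsilon}$ & NP-c & NP-c & \ref{thm:three}\\
two relevant drops $\rho,s$ with $\rho,\ s-\rho,\ m-\rho-s,\ m-3\rho\ge m^{\varepsilon}$ & NP-c & open & \ref{thm:third}\\ \hline
\end{tabular}
\caption{Control in single-peaked elections. ``NP-c'' means NP-complete. The last three rows assume a balanced rule that meets the condition for a fixed $\varepsilon>0$ and all large $m$.}
\label{tab}
\end{table}

\section{Preliminaries}

For integers $a,b$ we write $[a,b]=\{a,\dots,b\}$ and $[b]=[1,b]$.

\para{Election.} There are $m\ge2$ candidates, and a vote is a linear order on them. Votes are unweighted and are listed one by one. An axis of a single-peaked election can be found in polynomial time~\cite{BT}, so we name the candidates $1,\dots,m$ along the axis. Let $I_r(v)$ be the set of the first $r$ candidates of a vote~$v$. Then $v$ is single-peaked if and only if every $I_r(v)$ is an interval. Any nested family of intervals occurs among the sets $I_r(v)$ of some single-peaked vote. We therefore specify only the sets, or the initial part of the ranking, that matter. All votes below are single-peaked.

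\para{Scoring rule.} A scoring rule gives, in time polynomial in $m$, a rational vector $\alpha_1\ge\dots\ge\alpha_m$. Put $d_r=\alpha_r-\alpha_{r+1}$. A vote $v$ gives candidate $c$ the score
\begin{equation}\label{eq:score}
v(c)=\alpha_m+\sum_{r<m\,:\,c\in I_r(v)}d_r .
\end{equation}
For a multiset $F$ of votes let $F(c)=\sum_{v\in F}v(c)$. Drops, relevant drops, $\rho$ and $\delta$ were defined above. For a constant vector we set $\rho=m$ and $\delta=0$. Formally, a rule is balanced if $\alpha_1-\alpha_m\le m^{O(1)}d_r$ for every drop~$r$.

\para{Problem formulation.} Let $p$ be the distinguished candidate, and put $\lead_F(c)=F(p)-F(c)$. We say that $p$ \emph{leads} $c$ if this number is positive, and that $p$ \emph{wins} if it leads every other candidate.

\EP{Constructive Control by Adding Votes (CCAV)}
{Registered and unregistered votes on a common axis, a candidate $p$, and an integer $\ell\ge0$.}
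{Can at most $\ell$ unregistered votes be added to the registered ones so that $p$ wins?}

\EP{Constructive Control by Deleting Votes (CCDV)}
{Votes on a common axis, a candidate $p$, and an integer $\ell\ge0$.}
{Can at most $\ell$ votes be deleted so that $p$ wins?}

Both problems are in NP\@. We reduce from CNF satisfiability (SAT) and from the following NP-complete problem~\cite[SP16]{GJ}.

\EP{Numerical 3-Dimensional Matching (N3DM)}
{An integer $B$ in unary, and three lists of $h$ numbers from $[B]$ with total sum $hB$.}
{Can the entries be split into $h$ triples of sum $B$, each with one entry from every list?}

\para{Conventions for reductions.} Each hardness theorem concerns a balanced rule and assumes that certain quantities are at least $m^{\varepsilon}$. The reduction takes $m$ to be a sufficiently large fixed polynomial in the size of the source instance. Then $m^{\varepsilon}$ exceeds any required polynomial in this size and $\log m$. Only this one vector is used. We scale it so that $d_r\ge1$ for every drop and $Q=\alpha_1-\alpha_m$ is polynomially bounded. The first observation lets us shorten the vector.

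\begin{observation}\label{obs:prefix}
For $2\le m'\le m$, an instance for $(\alpha_1,\dots,\alpha_{m'})$ can be turned into an equivalent instance for $(\alpha_1,\dots,\alpha_m)$.
\end{observation}

\begin{proof}
Append $m'+1,\dots,m$ to every vote in this order. No new candidate can score more than an old one.
\end{proof}

We call $Z=[\rho,m-\rho+1]$ the \emph{center} of the axis.

\begin{observation}\label{obs:center}
Let $v$ be a vote. If $r$ is a drop that is not relevant, then $Z\subseteq I_r(v)$. Moreover, $v(c)\le v(c+1)$ for $c<\rho$, and $v(c)\le v(c-1)$ for $c>m-\rho+1$.
\end{observation}

\begin{proof}
An interval of length $r$ has its left end at most $m-r+1$ and its right end at least $r$. This gives the first claim. It also shows that an interval of length at least $\rho$ that contains $c<\rho$ contains $c+1$. Now use~\eqref{eq:score} and symmetry.
\end{proof}

\section{Rules with Few Top Positions}

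This section leads to Theorem~\ref{thm:narrow}, on rules with small $\rho$. Its first two theorems hold for any $\rho$ and will be used again later. We start with an algorithm.

\begin{theorem}\label{thm:dp}
For every scoring rule, CCAV and CCDV in single-peaked elections with $n$ votes in total can be solved in time $(n+1)^{O(\delta^2+1)}m^{O(1)}$.
\end{theorem}

\begin{proof}
In both problems we choose, from a pool of votes, a subset whose size lies in a given range. For CCDV these are the votes we keep. We may assume $\delta\ge1$. If $m>2\delta$, subtract $\alpha_{\delta+1}=\dots=\alpha_{m-\delta}$ from all entries. In either case, a vote $v$ gives nonzero scores only to $I_\delta(v)$ and to $C=[1,\delta]\cup[m-\delta+1,m]$. A sum of at most $n$ entries of $\alpha$ takes at most $(n+1)^{2\delta+1}$ values.

Try every final score $T$ of $p$. For $j=1,\dots,m-\delta+1$, process the pool votes with $I_\delta(v)=[j,j+\delta-1]$ one at a time, and maintain all reachable states. A state records the number of chosen votes and the scores they give to $C\cup\{p\}\cup[j,j+\delta-1]$. If $j\notin C\cup\{p\}$, the score of $j$ is final after stage~$j$. We then discard the states in which its total score is at least $T$, and stop recording it. At the end we check the size, the score of $p$, and the other recorded candidates. There are at most $(n+1)^{1+(3\delta+1)(2\delta+1)}$ states at any time.
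\end{proof}

For hardness we need to prescribe initial scores. By Observation~\ref{obs:center}, this is in general impossible on the whole axis, so we work in a window $W=[a,b]\subseteq[2,m-1]$. Let $W^+=[a-1,b+1]$. The \emph{slope} of a vote $v$ is the vector $(v(j+1)-v(j))_{j\in[a-1,b]}$, and $\e_j$ denotes the unit vector with index~$j$.

We call $W$ \emph{free} if one can list in polynomial time some votes, called \emph{basic}, with two properties. First, each gives the score $\alpha_1$ to some member of $W^+$. Second, every $\pm\e_j$ is a nonnegative real combination of their slopes with polynomial total weight.

A \emph{swap} for a candidate $c$ at a drop $r$ has a \emph{partner} $c'\in\{c-r,c+r\}\cap[m]$. It consists of two votes that rank the candidates strictly between $c$ and $c'$ first, have $c$ and $c'$ in positions $r$ and $r+1$, and differ only in the order of these two. Replacing one vote by the other moves $d_r$ points between $c$ and $c'$. We call $d_r$ the \emph{size} of the swap.

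\begin{lemma}\label{lem:calibrate}
Let $W$ be free and $p\in W$. Suppose that each $c\in W\setminus\{p\}$ is given a swap of size $\eta_c$ whose partner is outside $W$ or farther from $p$ than $c$ is. For polynomially bounded rationals $f(c)$ and $M$, one can construct in polynomial time a multiset $F$ of basic votes and votes of these swaps such that
\[
f(c)<\lead_F(c)\le f(c)+\eta_c\quad(c\in W\setminus\{p\}),\qquad \lead_F(c)>M\quad(c\notin W).
\]
\end{lemma}

The proof is in the Appendix. We always take $M$ to be $Q$ times the number of votes outside~$F$. Then candidates outside $W$ can be ignored as long as all of $F$ is present.

\begin{theorem}\label{thm:three}
Consider a balanced rule and $\varepsilon>0$. Suppose that for all large $m$ there are drops $s_1<s_2<s_3$ such that $s_1$, $s_2-s_1$, $s_3-s_2$ and $m-\rho-s_3$ are at least $m^{\varepsilon}$. Then CCAV and CCDV in single-peaked elections are NP-complete.
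\end{theorem}

\begin{proof}
Take an N3DM instance. Put $N=3B+2$, $s_0=0$, and $\eta=\min\{d_{s_1},d_{s_2},d_{s_3}\}$.

\para{A free window.} Let $J(t)=\alpha_1-\alpha_{t+1}$, so that $1\le J(t)\le Q$ for $\rho\le t<m$. Choose the first $t$ among $\rho+N,\rho+2N,\dots$ with
\begin{equation}\label{eq:quiet}
J(t+N)-J(t)\le J(t)/(4N).
\end{equation}
Every failure multiplies $J$ by more than $1+1/(4N)$, so there are at most $4N\log_2Q$ failures. By the choice of $m$, we have $t+N+1\le\rho+m^{\varepsilon}\le s_2$. Let $W=[a,b]=[t+1,t+N]$, and note that $b+s_3\le m$.

For $j\in[a-1,b]$ we use two basic votes, which begin as follows:
\begin{align*}
U_j&:\quad j+1,\ j+2,\ \dots,\ j+t,\ \ j,\ j-1,\ \dots,\ a-1,\\
U'_j&:\quad j,\ j-1,\ \dots,\ j-t+1,\ \ j+1,\ j+2,\ \dots,\ b+1.
\end{align*}
Write $J=J(t)$. The slope of $U_j$ is $J$ at $j$ and $-d_{i-j}$ at each $i>j$. Its entries at $i<j$ are nonnegative and sum to at most $J/(4N)$, by~\eqref{eq:quiet}.

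Define $u_0=1$ and $u_k=\frac1J\sum_{i=1}^kd_iu_{k-i}$ for $k\in[N]$. Since $d_1+\dots+d_N\le J$, we have $0\le u_k\le1$. Give $U_{j+k}$ the weight $u_k/J$ for $0\le k\le b-j$. If we disregard the entries of each $U_{j+k}$ to the left of $j+k$, the recurrence shows that the weighted slopes sum to exactly $\e_j$. The disregarded entries have $\ell_1$-norm at most $(N+1)/(4N)\le1/2$, and the total weight is at most $2N$. The votes $U'_j$ approximate $-\e_j$ in the same way.

Hence any vector $\mathbf z$ can be approximated within $\|\mathbf z\|_1/2$ using weight at most $2N\|\mathbf z\|_1$. Repeating this on the error represents $\mathbf z$ exactly with weight at most $4N\|\mathbf z\|_1$. Thus $W$ is free.

\para{Choice votes.} Let $c_u=b+1-u$ for $u\in[N]$. For $k\in[3]$ and $j\in[B]$ let $c(k,j)=c_{1+(k-1)B+j}$. For every choice of entries $w_1,w_2,w_3$ from the three lists with sum $B$, create a \emph{choice vote}. It begins with $c_1,c_2,\dots,c_N$, except that directly after each $c(k,w_k)$ it inserts the next $s_k-s_{k-1}$ candidates to the right of $W$. Let $\nu$ be the number of choice votes. We may assume $\nu\ge h$.

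The candidate $c(k,j)=c_u$ has position $s_{k-1}+u\le s_k$ if $j\le w_k$, and we then call it \emph{raised}. Otherwise it has position $s_k+u$ and gets at least $\eta$ points fewer. Every choice vote ranks $b$ first and has $a$ in position $s_3+N$. Put $\Gamma=\alpha_1-\alpha_{s_3+N}\ge\eta$.

Let $n_{k,j}$ be the number of entries of list $k$ that are at least $j$. Let $G$ be the score function on $W$ that $h$ choice votes produce if each $c(k,j)$ is raised exactly $n_{k,j}$ times.

\para{Fixed votes.} We take $p=b$ for CCAV and $p=a$ for CCDV\@. Let $s\in\{s_1,s_2,s_3\}$ satisfy $d_s=\eta$. For $c\in W\setminus\{p\}$, use the swap with partner $c+s\notin W$ whose votes begin with $c+s-1,\dots,c+1$, continue with $c$ and $c+s$ in either order, and then with $c-1,\dots,a$. Lemma~\ref{lem:calibrate} gives $F$ with
\begin{equation}\label{eq:tight}
0<\lead_F(c)+G(p)-G(c)\le\eta\qquad(c\in W\setminus\{p\}).
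\end{equation}
We claim that the N3DM instance has a solution if and only if $p$ wins in $F$ together with some $h$ choice votes.

$(\Rightarrow)$ The votes of a solution produce the scores $G$, so $p$ wins by~\eqref{eq:tight}.

$(\Leftarrow)$ By~\eqref{eq:tight}, each $c(k,j)$ is raised at most $n_{k,j}$ times. Each choice vote raises exactly $B$ candidates, and $\sum_{k,j}n_{k,j}=hB$. So all these bounds are met with equality. Therefore the values $w_k$ of the $h$ votes form list $k$, for each $k$, and we have a solution.

\para{CCAV.} The votes of $F$ are registered, the choice votes are unregistered, and $\ell=h$. If fewer than $h$ votes are added, the lead over $a$ is at most $\eta-\Gamma\le0$. So the claim applies.

\para{CCDV.} The election consists of $F$ and all choice votes, and $\ell=\nu-h$. By~\eqref{eq:tight}, the initial lead over $b$ is at most $\eta-\ell\Gamma$. Deleting a choice vote increases it by $\Gamma$.

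A basic vote ranks all of $W$ within its first $s_2$ positions. A vote of a swap ranks all of $W$ within the positions $[s-N+1,s+N]$. In both cases the drops between the positions of $a$ and $b$ are among those counted in $\Gamma$, and omit at least one of $s_1,s_2,s_3$. Deleting a vote of $F$ thus increases the lead over $b$ by at most $\Gamma-\eta$. So every successful deletion consists of exactly $\ell$ choice votes, and the claim applies.
\end{proof}

The next theorem needs only two drops. For instance, it applies to the rule that gives two points to the favorite candidate and one point to the rest of the upper half.

\begin{theorem}\label{thm:flat}
Consider a balanced rule and $\varepsilon>0$. Suppose that for all large $m$ there are $1\le r<s$ with $\alpha_1>\alpha_{r+1}=\alpha_s>\alpha_{s+1}$ and $\min\{s,m-s\}\ge r m^{\varepsilon}$. Then CCAV and CCDV in single-peaked elections are NP-complete.
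\end{theorem}

\begin{proof}
Take a SAT instance with $\kappa\ge1$ variables and $q\ge1$ clauses. We identify the two truth values with the sides $L$ and $R$ of the axis. Put $\lambda_i=iq+1$ and $K=\lambda_{\kappa+1}$. By Observation~\ref{obs:prefix} we may assume $m=s+2Kr$. Subtract $\alpha_s$ from all entries, and let $D=\alpha_1\ge1$.

\para{Candidates.} For $z\in[K]$, let $(L,z)$ be the candidate $Kr+zr$. Its \emph{block} consists of the $r$ consecutive candidates ending at it. Define $(R,z)$ and its block by reflection. We call $z$ the \emph{level}. The candidates $(L,j)$ with $j\in[q]$ are \emph{clause candidates}, and $(L,\lambda_1)$ and $(R,\lambda_1)$ are \emph{guards}. The candidates $(\sigma,\lambda_i+j)$ with $\sigma\in\{L,R\}$, $i\in[\kappa]$ and $j\in[q]$ are \emph{slots}.

In $[2Kr+1,s]$ we place $2\kappa$ \emph{selectors}, each at the end of its own block of length $r$. There we also place $p$, with one such block on either side. Blocks of different candidates are disjoint. We call $p$, the selectors and the candidates $(\sigma,z)$ \emph{named}.

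For a named candidate $x$ and $0\le y\le K$, the vote $\langle x,L,y\rangle$ first ranks a block of $x$, starting with its \emph{peak}~$x$. Next come the other members of $[Kr+yr+1,\,s+Kr]$, then all candidates to the right of this interval, and finally those to its left. We use this vote only when $x$ lies in the interval. The vote $\langle x,R,y\rangle$ is defined symmetrically.

The interval has at most $s$ members. So $\langle x,\sigma,y\rangle$ gives $D$ to $x$, gives $-E_z$ to $(\sigma,z)$ for each $z\le y$, and gives $0$ to all other named candidates. Here $E_z=-\alpha_{m+1-Kr-zr}\ge1$. We say that the vote \emph{cuts} these candidates $(\sigma,z)$. We write $E$ for $E_z$ when the level is clear.

No member of a block gets more points from such a vote than the owner of the block. Candidates in no block get at most $0$. Our elections will contain votes with peak $p$ for both of its blocks. Consequently $p$ wins if and only if it leads the other named candidates. The candidates $(R,j)$ with $j\in[q]$ will never be peaks, so $p$ always leads them.

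\para{Choice votes.} Variable $i$ has a \emph{short} selector with value $y=\lambda_i$ and a \emph{long} selector with value $y=\lambda_{i+1}$. For each selector $x$ with value $y$, create $\langle x,L,y\rangle$ and $\langle x,R,y\rangle$. For each slot $x=(\sigma,\lambda_i+j)$, create one \emph{slot vote}. It is $\langle x,L,j\rangle$ if giving variable $i$ the value $\sigma$ satisfies clause~$j$, and $\langle x,L,j-1\rangle$ otherwise. Let $\ell=2\kappa+\kappa q$, which is half the number of choice votes.

\para{Fixed votes.} We construct $F$ so that the lead over each selector is $2D$. The lead over each guard, clause candidate and slot will lie in $(\theta-\min\{D,E\},\,\theta]$, where
\[
\theta=\begin{cases}
-E(\kappa-1)&\text{for a guard},\\
-E(\kappa+\kappa(q-j))&\text{for the clause candidate }(L,j),\\
D-E(\kappa-i)&\text{for a slot }(\sigma,\lambda_i+j).
\end{cases}
\]
Start with two votes $\langle p,L,0\rangle$, one for each block of $p$. For every guard, clause candidate and slot $(\sigma,z)$, add $\lceil D\rceil$ copies of $\langle p,\sigma,z-1\rangle$. For every selector $x$, add copies of $\langle x,L,K\rangle$ until the lead over $x$ is $2D$.

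Now treat the slots, and afterwards the guards and clause candidates. When $x=(\sigma,z)$ is treated, the lead over it is at least $2D>\theta$. Add copies of $\langle x,L,\lambda_1\rangle$ if $x$ is a slot, and of $\langle x,L,0\rangle$ otherwise, until the lead lies in $(\theta-D,\theta]$. If $E<D$, change copies of $\langle p,\sigma,z-1\rangle$ into $\langle p,\sigma,z\rangle$ until it lies in $(\theta-E,\theta]$. Each change increases this lead by $E\ge1$ and affects no other named candidate.

Treating a slot affects otherwise only the left guard and the clause candidates. Treating a guard or clause candidate affects no other named candidate. So all targets are met, and $F$ has polynomial size.

\para{CCAV.} The votes of $F$ are registered and the choice votes are unregistered. Suppose that $p$ wins after adding a set $V$. By the choice of the leads, the following hold.
\begin{enumerate}
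\item[(a)] $V$ contains at most one vote of each selector.
\item[(b)] Each guard is cut by at least $\kappa$ votes of $V$.
\item[(c)] If $V$ contains the vote of a slot $(\sigma,\lambda_i+j)$, then at least $\kappa-i+1$ votes of $V$ cut this slot.
\item[(d)] The clause candidate $(L,j)$ is cut by more than $\kappa+\kappa(q-j)$ votes of $V$.
\end{enumerate}
Conversely, $p$ wins if (a)--(d) hold and every slot of each variable $i$ is cut at least $\kappa-i$ times by~$V$.

$(\Rightarrow)$ Take a satisfying assignment. If variable $i$ has value $\sigma$, add the vote of its long selector for side $\sigma$, the vote of its short selector for the other side, and the votes of its $q$ slots on side $\sigma$. These are $\ell$ votes in total. The slots of $i$ are cut $\kappa-i+1$ times on side $\sigma$ and $\kappa-i$ times on the other side. So (a)--(c) hold. The candidate $(L,j)$ is cut by $\kappa$ selector votes, by $\kappa(q-j)$ slot votes of later clauses, and by at least one slot vote of clause $j$. Thus (d) holds.

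$(\Leftarrow)$ Exactly $2(\kappa-i)+1$ selectors have votes that cut slots of variable $i$, and each such vote cuts all its slots on one side. By (a) and (c), the slot votes of $i$ in $V$ all come from one side. Assign this value to $i$, or an arbitrary value if there are none. By (a) and (b), at most $\kappa$ selector votes of $V$ cut $(L,j)$. At most $\kappa(q-j)$ slot votes of $V$ belong to later clauses, and those of earlier clauses do not cut $(L,j)$. By (d), some slot vote of clause $j$ cuts $(L,j)$. So the assignment satisfies clause~$j$.

\para{CCDV.} The election consists of $F$ and all choice votes, and the budget is $\ell$. For a satisfiable formula, delete the choice votes not used above. For the converse, it suffices to show that if some deletion succeeds, then one that deletes only choice votes does.

We may assume that no vote with peak $p$ is deleted. The lead over a named candidate can then increase only by deleting a vote with that peak. The initial lead over each selector is $0$, so for each selector some vote with that peak is deleted.

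Fix $i$ and $j$, and suppose that no deleted vote has peak $(L,\lambda_i+j)$ or $(R,\lambda_i+j)$. The initial lead over either slot is at most $\theta-D+E(2(\kappa-i)+1)=E(\kappa-i+1)$. So each of them is cut by at most $\kappa-i$ deleted votes. But there are $2(\kappa-i)+1$ selectors all of whose votes, including those in $F$, cut one of the two slots. This is a contradiction. The budget is therefore used up by exactly one deletion for each selector and one for each pair $(i,j)$.

If the deleted vote of a selector $x$ is a copy of $\langle x,L,K\rangle$ from $F$, delete its left choice vote instead. This increases the score of no named candidate. Finally, the initial lead over each guard is at most $E(\kappa+1)$, so at most $\kappa$ deleted votes cut it. The $2\kappa$ deleted selector votes use up both allowances. Every vote of $F$ whose peak is a slot cuts the left guard, so none of them is deleted.
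\end{proof}

\begin{theorem}\label{thm:narrow}
Consider a balanced rule with $\rho=m^{o(1)}$. In single-peaked elections, CCAV and CCDV are
\begin{enumerate}
\item[(i)] polynomial-time solvable if $\delta=O(1)$;
\item[(ii)] not NP-hard if $\delta\le m^{o(1)}$, unless ETH fails;
\item[(iii)] NP-complete if $\delta\ge m^{\varepsilon}$ for some $\varepsilon>0$ and all large $m$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part~(i) follows from Theorem~\ref{thm:dp}. In~(ii), that theorem gives running time $2^{N^{o(1)}}$ on inputs of length $N$. NP-hardness would then give such a running time for $3$-SAT.

For~(iii), let $M=\lfloor m^{\varepsilon/7}\rfloor$ with $m$ large. Then $\rho\le M$, and there is a drop in $[M^7,m-M^7]$. If each of the ranges $(M,M^2]$, $(M^3,M^4]$ and $(M^5,M^6]$ contains a drop, the vector meets the condition of Theorem~\ref{thm:three} with exponent $\varepsilon/8$.

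Otherwise one of these ranges, say $(r,rM]$, contains no drop. Let $s$ be the first drop after $r$. Then $\rho\le r$, $s>rM$ and $m-s\ge M^7\ge rM$. So the vector meets the condition of Theorem~\ref{thm:flat} with exponent $\varepsilon/8$.

Given a SAT instance, we compute an equivalent N3DM instance, choose $m$ large enough for both constructions, and run the one that applies to the vector of length~$m$.
\end{proof}

\section{Rules with Many Top Positions}

When $\rho$ is large, the center is short and many drops may be irrelevant. Three well-separated relevant drops still give hardness, by Theorem~\ref{thm:three}. We now consider rules with at most two relevant drops.

Our algorithm rests on the next lemma. Its proof combines the optimality of the matroid greedy algorithm~\cite{Gale} with a propagation of bounds like that used for Horn formulas. Suppose that a pool of votes is divided into classes, and that each vote $v$ carries two subsets $P(v)$ and $R(v)$ of a ground set. A class \emph{splits} an element $c$ if $c\in R(v)$ holds for some but not all of its votes.

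\begin{lemma}\label{lem:chains}
Suppose that within each class the sets $P(v)$ form a chain under inclusion, and so do the sets $R(v)$. Suppose also that every element is split by at most one class. Given a quota $h_K$ for each class $K$, numbers $D,E>0$ and bounds $T(c)$, one can decide in polynomial time whether there is a set $V$ with exactly $h_K$ votes from each class $K$ such that, for all $c$,
\[
D\cdot|\{v\in V: c\in P(v)\}|+E\cdot|\{v\in V: c\in R(v)\}|<T(c).
\]
\end{lemma}

\begin{proof}
If a class $K$ splits $c$, let $K_c=\{v\in K:c\in R(v)\}$. We maintain an integer $u(c)$ such that every solution has at most $u(c)$ votes in $K_c$. Initially $u(c)=|K_c|$. We reject if some $u(c)$ becomes negative.

For a fixed class $K$, the sets $K_c$ form a chain. Hence the subsets of $K$ that have size at most $h_K$ and obey the bounds are the independent sets of a laminar matroid. If its rank is less than $h_K$, we reject. Otherwise every solution meets $K$ in a basis.

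Compute a basis greedily, in order of increasing $P(v)$. It contains as many votes from each initial segment of this order as any independent set does. For each $c$, the votes with $c\notin P(v)$ form an initial segment. So the greedy basis minimizes the number of votes with $c\in P(v)$, for all $c$ simultaneously.

Let $V$ be the union of the greedy bases, and accept if it is a solution. Otherwise take an element $c$ whose constraint fails. Every solution has at least as many votes with $c\in P(v)$ as $V$ has, so it must have fewer votes with $c\in R(v)$. If no class splits $c$, this number is fixed by the quotas, and we reject. If $K$ splits $c$, set $u(c)=|V\cap K_c|-1$ and repeat. Each round decreases a bound, so there are polynomially many rounds.
\end{proof}

\begin{theorem}\label{thm:easy}
CCAV and CCDV in single-peaked elections are polynomial-time solvable for score vectors with at most one relevant drop, and for score vectors with two relevant drops and $m<3\rho$.
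\end{theorem}

\begin{proof}
By Observation~\ref{obs:center}, $p$ cannot win if $p\notin Z$. If $p\in Z$, it wins if and only if two conditions hold: it leads all of $Z\setminus\{p\}$, and each neighbor of $p$ outside $Z$ gets fewer points than $p$ from at least one vote. We try all choices of at most two votes that witness the second condition. We force them into the final election, charging the budget if they have to be added. It remains to meet the first condition, which depends only on the relevant drops. From now on we speak only of votes that may still be added or deleted.

If there is no relevant drop, then $|Z|\le1$ and we are done. If there is one, we have an approval problem as in~\cite{FHHR}. To solve it, guess the number of votes that are added or kept, and how many of them have $p\in I_\rho(v)$. Use one $0/1$ variable per vote, and sort the votes by the left end of $I_\rho(v)$. Every constraint is then an integer bound on a sum of consecutive variables. The system is totally unimodular and can be solved in polynomial time.

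Now let $\rho<s$ be the relevant drops, with $D=d_\rho$ and $E=d_s$. Since $m<3\rho$, we have $|Z|\le\rho+1$. Every $I_\rho(v)$ meets $Z$, and so contains an end of $Z$. Call $v$ \emph{rising} if $I_\rho(v)$ contains the right end, and \emph{falling} otherwise. Call $v$ \emph{high} if $p\in I_\rho(v)$, \emph{middle} if $p\in I_s(v)\setminus I_\rho(v)$, and \emph{low} otherwise.

For a rising vote, $I_\rho(v)\cap Z$ and $I_s(v)\cap Z$ are suffixes of $Z$. Let $x\ge y$ be their first elements. For $c\in Z$,
\[
v(c)-v(p)=\begin{cases}
-D\cdot\mathbf 1_{c<x}-E\cdot\mathbf 1_{c<y}&\text{if $v$ is high},\\
\phantom{-}D\cdot\mathbf 1_{c\ge x}-E\cdot\mathbf 1_{c<y}&\text{if $v$ is middle},\\
\phantom{-}D\cdot\mathbf 1_{c\ge x}+E\cdot\mathbf 1_{c\ge y}&\text{if $v$ is low}.
\end{cases}
\]
Falling votes are described symmetrically by prefixes.

\para{CCAV.} Adding a low vote never helps. Among the solutions without low votes, take one with the fewest middle votes. Let $t$ be the least value of $y$ among its rising middle votes, or $p+1$ if there are none. By the formula, such a vote could be replaced by any unused rising high vote with $y\ge t$. So all rising high votes with $y\ge t$ are added.

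Guess $t$, add these votes, and discard the rising middle votes with $y<t$. Put $P(v)=I_\rho(v)$ and $R(v)=I_s(v)$, both restricted to $Z\setminus\{p\}$. The remaining rising high votes split only candidates $c<\min\{t,p\}$. The remaining rising middle votes split only candidates with $t\le c<p$. A symmetric guess gives two classes of falling votes, which split disjoint sets of candidates to the right of $p$. We try all quotas for the four classes that respect the budget. They determine the score of $p$, and Lemma~\ref{lem:chains} applies.

\para{CCDV.} Deleting a high vote never helps. Among the solutions that delete no high vote, take one that deletes the fewest middle votes. Let $t$ be the greatest value of $x$ among the deleted rising middle votes, or $p$ if there are none. A rising low vote with $x\le t$ could be deleted in place of such a vote. So all rising low votes with $x\le t$ are deleted.

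Guess $t$, delete these votes, and keep the rising middle votes with $x>t$. This time put $P(v)=I_s(v)$ and $R(v)=I_\rho(v)$, restricted as before. The undecided rising middle votes split only candidates with $p<c<t$. The undecided rising low votes split only candidates $c>t\ge p$. Treat the falling votes symmetrically, try all quotas of kept votes that respect the budget, and apply Lemma~\ref{lem:chains} with $D$ and $E$ interchanged.
\end{proof}

This algorithm needs every $I_\rho(v)$ to reach an end of the center. Once there is room to move $I_\rho(v)$ inside the center, CCAV becomes hard.

\begin{theorem}\label{thm:third}
Consider a balanced rule and $\varepsilon>0$. Suppose that for all large $m$ there are exactly two relevant drops $\rho<s$, and that $\rho$, $s-\rho$, $m-\rho-s$ and $m-3\rho$ are at least $m^{\varepsilon}$. Then CCAV in single-peaked elections is NP-complete.
\end{theorem}

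\begin{proof}
Take a SAT instance with $\kappa\ge1$ variables and $q\ge1$ clauses, again with truth values $L$ and $R$. Put
\[
D=d_\rho,\quad E=d_s,\quad \eta=\min\{D,E\},\quad \lambda_i=i(2q+1),\quad K=\lambda_{\kappa+1}+2\kappa .
\]
We may assume that the four quantities in the theorem are at least $8K$. By Observation~\ref{obs:prefix}, we can shorten the vector so that $m$ is odd and
\[
4K\le m-\max\{3\rho,\rho+s\}\le8K,\qquad p:=\frac{m+1}{2}\notin[2\rho+2,\,2\rho+2+K].
\]
Indeed, the first condition leaves at least $2K>K+1$ odd values of $m$. The relevant drops are still $\rho$ and $s$. Let $W=[\rho+2,m-\rho-1]$. Then
\begin{equation}\label{eq:geometry}
|W|\ge\rho+2K+2,\qquad |W^+|=m-2\rho\le s,\qquad \rho+s+K+2\le m .
\end{equation}
Since $W^+\subseteq Z$, only $I_\rho$ and $I_s$ affect score differences within $W^+$.

\para{The window is free.} Fix $j\in[\rho+1,m-\rho-1]$. Cover $[\rho+1,j]$ from right to left by adjacent intervals of length $\rho$, the first of which ends at $j$. Let each be the set $I_\rho$ of a basic vote. For all but the last, choose $I_s\supseteq W^+$. If the last one ends at $c$, let its set $I_s$ end at $\max\{c,s\}$.

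The slopes of these votes sum to $-D\e_j-E\e_{\max\{c,s\}}$. If $c\ne j$, then $c\le j-\rho<s$ by~\eqref{eq:geometry}. So $\max\{c,s\}$ is $j$ or $s$. The further basic vote with $I_\rho=[s+1,s+\rho]$ and $I_s=[\rho+1,s+\rho]$ has slope $D\e_s$, because $s+\rho\ge m-\rho$. Adding it with weight $E/D$ if necessary, and rescaling, we obtain $-\e_j$ with polynomial weight. The reflected votes give all vectors $+\e_j$.

\para{Candidates.} For $z\ge0$, let $(L,z)$ be the candidate $\rho+2+z$, and let $(R,z)$ be its reflection. For each side $\sigma$ put
\[
A_\sigma=\{(\sigma,z):0\le z\le K\},\qquad B_\sigma=\{(\sigma,\rho+z):0\le z\le K\}.
\]
By~\eqref{eq:geometry}, the sets $B_L$ and $B_R$ lie strictly between $A_L$ and $A_R$, as does $p$. They are reflections of each other and avoid the midpoint $p$, so they are disjoint.

\para{Unregistered votes.} For sides $\sigma,\tau$ and $0\le y<x\le K$, let $\langle\sigma,x;\tau,y\rangle$ be a vote with
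\[
I_\rho=\{(\sigma,x),\dots,(\sigma,x+\rho-1)\},\qquad I_s=\{(\tau,y+1),\dots,(\tau,y+s)\}.
\]
By~\eqref{eq:geometry}, $I_s$ fits on the axis and contains $I_\rho$. It contains all of $W$ except $(\tau,0),\dots,(\tau,y)$, which we say the vote \emph{cuts}. We call the vote a \emph{$\sigma$-vote}. We create $\ell=2\kappa+2\kappa q$ pairs of votes, and $\ell$ is the budget.
\begin{itemize}
\item For $k\in[2\kappa]$, \emph{selector} $k$ has the votes $\langle L,\lambda_{\kappa+1}+k;\tau,y_k\rangle$ for $\tau\in\{L,R\}$. Here $y_{2i-1}=\lambda_i$ and $y_{2i}=\lambda_i+2q$.
\item For each side $\sigma$, variable $i$ and clause $j$, \emph{slot} $(\sigma,i,j)$ has a \emph{late} vote $\langle\sigma,\lambda_i+2j;L,j-1\rangle$ and an \emph{early} vote $\langle\sigma,\lambda_i+2j-1;L,y\rangle$. Here $y=j$ if giving variable $i$ the value $\sigma$ satisfies clause $j$, and $y=j-1$ otherwise.
\end{itemize}

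Let $V$ be a set of these votes and let $0\le z\le K$. Write $X_\sigma(z)$ for the number of $\sigma$-votes in $V$ with $x\le z$, and $Y_\sigma(z)$ for the number of votes in $V$ that cut $(\sigma,z)$. Let $V^*$ consist of all late votes and one vote of each selector, and write $X^*_\sigma$ for its counts. Subtract $\alpha_s$ from all scores. Then
\[
V((\sigma,z))=D\,X_\sigma(z)-E\,Y_\sigma(z).
\]
The $\sigma$-votes give $(\sigma,\rho+z)$ the score $D(X_\sigma(K)-X_\sigma(z))$. A candidate outside $A_\sigma\cup B_\sigma$ lies in the set $I_\rho$ of either all or none of the $\sigma$-votes. So the other votes contribute to $(\sigma,\rho+z)$ an amount that depends only on their number. By symmetry, all unregistered votes give $p$ the same score $\pi\in\{0,D\}$.

\para{Registered votes.} Define thresholds on $W\setminus\{p\}$ as follows.
\begin{center}
\begin{tabular}{ll}\toprule
candidate $c$ & $\theta(c)$\\ \midrule
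$(L,0)$ and $(R,0)$ & $-E(\ell-\kappa)$ and $-E\kappa$, respectively\\
$(L,j)$, $j\in[q]$ & $-E(\kappa+2\kappa(q-j)+1)$\\
$(\sigma,\lambda_i)$, $i\in[\kappa+1]$ & $D\,X^*_\sigma(\lambda_i)-E(\kappa-i+1)$\\
$(\sigma,z)$, $\lambda_i<z<\lambda_{i+1}$, $i\in[\kappa]$ & $D(X^*_\sigma(z)+1)-E(\kappa-i)-\eta$\\
$(\sigma,K)$ and the members of $B_\sigma$ & $V^*(c)$\\
all others & $D\ell$\\ \bottomrule
\end{tabular}
\end{center}
Give each candidate the swap at $\rho$ whose partner lies away from $p$. If $E<D$, give the members of $A_L$ and $A_R$ instead the swaps at $s$ with partners $c+s$ and $c-s$, respectively. By~\eqref{eq:geometry}, these partners exist and lie outside $W$. Thus $\eta_c=\eta$ on $A_L\cup A_R$, and $\eta_c=D$ elsewhere.

Lemma~\ref{lem:calibrate} with $f(c)=\theta(c)-\pi\ell$ gives the registered votes. After adding $V$, candidate $p$ leads $c$ if $|V|=\ell$ and $V(c)\le\theta(c)$. It does not lead $c$ if $|V|\le\ell$ and $V(c)\ge\theta(c)+\eta_c$.

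$(\Rightarrow)$ Take a satisfying assignment. If variable $i$ has value $\sigma$, add the vote of selector $2i$ with $\tau=\sigma$ and the vote of selector $2i-1$ with $\tau\ne\sigma$. Also add the early votes of its slots on side $\sigma$, and the late votes of its slots on the other side. These are $\ell$ votes.

At level $\lambda_i$, both sides have $X=X^*$ and $Y=\kappa-i+1$. For $\lambda_i<z<\lambda_{i+1}$, side $\sigma$ has $X\le X^*+1$ and $Y=\kappa-i+1$, while the other side has $X=X^*$ and $Y=\kappa-i$. Moreover, $X\ge X^*$ everywhere, with equality at $K$. Exactly $\kappa$ votes cut $(R,0)$, and the others cut $(L,0)$. Finally, $(L,j)$ is cut by $\kappa$ selector votes, by $2\kappa(q-j)$ slot votes of later clauses, and by at least one early vote of clause $j$. All thresholds are respected, so $p$ wins.

$(\Leftarrow)$ Suppose that $p$ wins after adding $V$, where $|V|\le\ell$. The candidates $(L,0)$ and $(R,0)$ force $Y_L(0)\ge\ell-\kappa$ and $Y_R(0)\ge\kappa$, so $|V|=\ell$. The candidates $(\sigma,K)$ force $X_\sigma(K)\le X^*_\sigma(K)$. Summed over $\sigma$, both sides equal $\ell$, so these are equalities. The members of $B_\sigma$ now force
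\begin{equation}\label{eq:lower}
X_\sigma(z)\ge X^*_\sigma(z)\qquad(0\le z\le K).
\end{equation}
Hence the number of votes of $V$ from the selectors $k,\dots,2\kappa$, which is $X_L(K)-X_L(\lambda_{\kappa+1}+k-1)$, is at most $2\kappa-k+1$. Slot votes cut no level above $q$, and so
\begin{align}
Y_L(\lambda_i)+Y_R(\lambda_i)&\le2(\kappa-i+1),\label{eq:pins}\\
Y_L(z)+Y_R(z)&\le2(\kappa-i)+1\qquad(\lambda_i<z<\lambda_{i+1}).\label{eq:slots}
\end{align}
Given~\eqref{eq:lower}, the candidate $(\sigma,\lambda_i)$ forces $Y_\sigma(\lambda_i)\ge\kappa-i+1$. By~\eqref{eq:pins}, equality holds on both sides. The same candidate then forces
\begin{equation}\label{eq:exact}
X_\sigma(\lambda_i)=X^*_\sigma(\lambda_i)\qquad(i\in[\kappa+1]).
\end{equation}

The value $Y_\sigma(z)$ is the same for all $z$ with $\lambda_i<z<\lambda_{i+1}$. Call $\sigma$ \emph{open} for $i$ if this value exceeds $\kappa-i$. By~\eqref{eq:slots}, at most one side is open. Assign it to variable $i$, or assign an arbitrary value if neither is open. If $\sigma$ is not open for $i$, the thresholds and~\eqref{eq:lower} give $X_\sigma(z)=X^*_\sigma(z)$ throughout this range. With~\eqref{eq:exact}, this shows that $V$ has no early vote of any slot $(\sigma,i,j)$.

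Fix a clause $j$. Exactly $Y_L(\lambda_1)=\kappa$ selector votes of $V$ cut $(L,j)$. For each $\sigma$ and $i$, the number of votes of $V$ from slots $(\sigma,i,j')$ with $j'>j$ is $X_\sigma(\lambda_{i+1})-X_\sigma(\lambda_i+2j)$. By~\eqref{eq:lower} and~\eqref{eq:exact}, this is at most $q-j$. But $(L,j)$ must be cut more than $\kappa+2\kappa(q-j)$ times. So it is cut by an early vote of some slot $(\sigma,i,j)$. Then $\sigma$ is the value assigned to $i$, and it satisfies clause~$j$.
\end{proof}

\section{A Dichotomy for Regular Rules}

In this section, intervals are real. A scoring rule is \emph{regular} if its vectors are
\[
\alpha_i=\varphi_i+g\Big(\frac{i-1}{m}\Big)-\psi_{m+1-i}\qquad(i=1,\dots,m)
\]
for fixed $\varphi$, $g$ and $\psi$ of the following kind. The \emph{head} $\varphi$ and the \emph{tail} $\psi$ are nonincreasing rational sequences that are eventually zero. The \emph{body} $g:[0,1)\to\mathbb R$ is nonincreasing, left-continuous, and continuous at $0$. It is piecewise polynomial with finitely many pieces, rational breakpoints and rational coefficients.

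Thus $g$ scores a candidate by the fraction of the candidates ranked above it. Borda corresponds to $g(x)=1-x$. The $r$-approval rule has only a head, and $r$-veto has only a tail.

Let $S$ be the set of points $x\in(0,1)$ such that $g$ is not constant on any neighborhood of~$x$. If $S\ne\emptyset$, put
\[
\beta=\inf S,\qquad S^\circ=\{x\in S:\beta<x<1-\beta\}.
\]

\begin{theorem}\label{thm:dichotomy}
For a regular rule, CCAV and CCDV in single-peaked elections are polynomial-time solvable in each of the following cases:
\begin{enumerate}
\item[(1)] $S=\emptyset$;
\item[(2)] $S\ne\emptyset$, $\varphi=0$ and $S^\circ=\emptyset$;
\item[(3)] $S\ne\emptyset$, $\varphi=0$, $|S^\circ|=1$ and $\beta\ge1/3$.
\end{enumerate}
For every other regular rule, CCAV is NP-complete. So is CCDV, except possibly when $\varphi=0$, $|S^\circ|=1$ and $\beta<1/3$.
\end{theorem}

\begin{proof}
The scores are bounded and have a common denominator polynomial in $m$, so the rule is balanced. Theorem~\ref{thm:dp} handles any bounded number of candidates, so let $m$ be large. The head and tail cause drops only at bounded distance from the ends. If $S=\emptyset$, then $g$ is constant and $\delta=O(1)$, and Theorem~\ref{thm:dp} applies.

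Let $S\ne\emptyset$. Each $x\in S$ causes a drop within distance $2$ of $xm$. Conversely, by the continuity assumptions, the body causes a drop at $r$ only if $S$ meets $[\frac{r-1}m,\frac rm)$.

If $\varphi\ne0$ or $\beta=0$, then $\rho=O(1)$ and $\delta=\Omega(m)$. Both problems are NP-complete by Theorem~\ref{thm:narrow}. Note that $\beta=0$ makes $S^\circ$ infinite, so none of (1)--(3) holds.

Now let $\varphi=0$ and $\beta>0$. The function $g$ is constant on $[0,\beta]$ and on no longer initial interval, so $\rho=\lfloor\beta m\rfloor+1$. Every relevant drop $r$ has $r/m<1-\beta$. It is therefore not caused by the tail, and equals $\lfloor xm\rfloor+1$ for some $x\in\{\beta\}\cup S^\circ$. There are three cases.
\begin{itemize}
\item If $S^\circ=\emptyset$, there is at most one relevant drop, and Theorem~\ref{thm:easy} applies.
\item If $S^\circ=\{x\}$, there are exactly two relevant drops, $\rho$ and $s=\lfloor xm\rfloor+1$. For $\beta\ge1/3$ we have $m<3\rho$, and Theorem~\ref{thm:easy} applies. For $\beta<1/3$, the four quantities in Theorem~\ref{thm:third} are $\Omega(m)$, so CCAV is NP-complete.
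\item If $S^\circ$ contains points $x<x'$, take $s_1=\rho$, and take drops $s_2$ and $s_3$ near $xm$ and $x'm$. The four quantities in Theorem~\ref{thm:three} are $\Omega(m)$, so both problems are NP-complete.\qedhere
\end{itemize}
\end{proof}

The example in the abstract gives two points to the first $\lfloor\beta m\rfloor+1$ positions and one point to the further positions up to $\lfloor m/2\rfloor+1$. It has $\varphi=0$ and $S^\circ=\{1/2\}$.

\section{Conclusion}

We have determined for which regular scoring rules CCAV remains hard in single-peaked elections, and have done the same for CCDV outside one family. Assuming $\mathrm{P}\ne\mathrm{NP}$, CCAV is easy for such a rule exactly when its depth is bounded, or it has at most one relevant drop, or it has two and gives its highest score to more than a third of the positions. Hardness does not need the many distinct scores of Borda: three suffice, while two do not.

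The most immediate open case is CCDV with two relevant drops and $\beta<1/3$. We have also not classified all non-regular rules. For instance, we do not treat rules with exponentially unequal drops, or all rules with large $\rho$ whose relevant drops lie very close to each other or to $m-\rho$. Finally, one can ask how many axes each easy rule tolerates. Theorem~\ref{thm:dp} does not extend to two axes unless $\mathrm{P}=\mathrm{NP}$, since CCDV for $3$-approval is NP-hard there~\cite{Yang20}.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:calibrate}]
Let $k$ be the number of basic votes, and put $H=\lceil m(k+1)Q\rceil$. Let $F_0$ contain $H$ copies of each of the two votes of every given swap. Then $|F_0|\le2mH$.

We first seek nonnegative weights for the basic votes that produce the lead $f(c)-\lead_{F_0}(c)$ over each $c\in W\setminus\{p\}$, and the lead
\[
M'=M+(k+2mH+1)Q
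\]
over $a-1$ and $b+1$. Prescribing these leads is the same as prescribing a slope with polynomially bounded entries. Since $W$ is free, suitable weights with polynomial sum exist. We find them by a linear program that minimizes their sum. Rounding them down changes each lead by at most $kQ$. Add the resulting numbers of basic votes to $F_0$.

Next process the candidates $c\in W\setminus\{p\}$ in order of increasing distance from $p$. Replace copies of one vote of the swap of $c$ by the other until the lead over $c$ lies in $(f(c),f(c)+\eta_c]$. This changes only the scores of $c$ and its partner. The partner is outside $W$ or is processed later, so the score of $p$ and the leads already set are unchanged.

The number of points moved for $c$ is at most $kQ+\eta_c$, plus the amounts moved earlier for candidates whose partner is $c$. Every candidate has one partner and this relation has no cycles. So at most $m(k+1)Q\le H$ points are moved for $c$. Each replacement moves at least one point, and hence there are enough copies.

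It remains to consider $c\notin W$, say $c\ge b+1$. A basic vote gives the maximum score to some candidate $c_0\le b+1$. Then $c_0\in I_r(v)$ for every drop $r$, and~\eqref{eq:score} gives $v(c)\le v(b+1)$. The basic votes therefore produce a lead of at least $M'-kQ$ over $c$. The votes of the swaps reduce it by at most $2mHQ$, which leaves more than $M$.
\end{proof}

\end{document}
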